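\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arccosh}{arccosh}

\title{The Li-M\'edard Inequality: the Exact Range of Orders at High Noise and Its Sharp Growth at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barnes and \"Ozg\"ur proved that dictators optimize the $\alpha$-th moment of $T_pf$ over balanced Boolean functions for all $1\le\alpha\le2$ if and only if they do so in the entropy limit $\alpha\to1$. Optimality is now known for $\frac12\le\alpha\le9.86\ldots$, the largest range valid at all noise levels simultaneously. We study the interval of all real orders at which dictators are optimal, in every dimension, for a given crossover probability $p$. For $p$ sufficiently close to $\frac12$ we determine this interval exactly. Its endpoints are the two orders at which three-bit majority ties with a dictator, and they are asymptotic to $\pm2\arccosh(\varphi)/(1-2p)$, where $\varphi$ is the golden ratio. As $p\to0$, we prove that the upper endpoint is asymptotic to $\sqrt{8\log(1/p)/(\pi p)}$. Both results hold with and without symmetrization.
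\end{abstract}

\section{Introduction}
The most informative Boolean function problem goes back to Courtade and Kumar \cite{ck}. Draw $X$ uniformly from $\{-1,1\}^n$, and obtain $Y$ by flipping each coordinate independently with probability $0<p<\frac12$. Their conjecture was that, over all $f:\{-1,1\}^n\to\{0,1\}$, the mutual information $I(f(Y);X)$ is largest for the \emph{dictators} $f_0(x)=(1\pm x_i)/2$. Li and M\'edard \cite{lm} considered the moments
$$N_\alpha(f)=\E\,(T_pf(X))^\alpha,\qquad T_pf(x)=\PP(f(Y)=1\mid X=x),$$
and conjectured that dictators maximize them for $1\le\alpha\le2$ among \emph{balanced} functions, those with $\E f=\frac12$. Barnes and \"Ozg\"ur \cite{bo} proved that this is equivalent to the optimality of dictators for $\E[T_pf\log T_pf]$. They also proved that the same statement for $N_\alpha^\sym(f)=N_\alpha(f)+N_\alpha(1-f)$ is equivalent to the balanced Courtade-Kumar conjecture.

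All of these conjectures have since been settled. Samorodnitsky \cite{sam} had proved the Courtade-Kumar conjecture at high noise, and several proofs for all $p$ appeared in 2026, among them \cite{chen,kt,mb,openai}. Yu \cite{yu78}, using estimates from \cite{openai}, obtained the Li-M\'edard conjecture. Javanmard, Mirrokni and Woodruff \cite{jmw} treated $N_\alpha^\sym$ for $\frac12\le\alpha\le9$, with dictators being minimizers when $\alpha<1$. The widest range is due to Ky \cite{kyhalf,kyhigh}, whose computer-assisted proofs cover $N_\alpha$ for
\begin{equation}\label{eq:known}
\tfrac12\le\alpha\le9.8613\ldots
\end{equation}
The upper end is sharp: just above it, three-bit majority beats the dictators for $p$ near $0.2506$. Mossel and O'Donnell \cite{mo} had found this obstruction at $\alpha=10$, and \cite{kyhigh} also classifies the maximizers at orders slightly above $9.8613\ldots$.

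Each end of \eqref{eq:known} is set by the least favorable noise. The argument of Barnes and \"Ozg\"ur, on the other hand, works at each $p$ separately, and we ask how far their interval $[1,2]$ extends at a given $p$. For fixed $n$ and fixed $\alpha>1$, dictators are known to be optimal when $p$ is close enough to $0$ or $\frac12$ \cite{mo,lm}. Here $n$ is unrestricted and we look for the order at which optimality stops. We find both endpoints exactly at sufficiently high noise, and the upper endpoint up to a factor $1+o(1)$ as $p\to0$.

As in \cite{bo}, we work with the difference $g_f(\alpha)=N_\alpha(f)-N_\alpha(f_0)$. For balanced $f$ we have $0<T_pf<1$, so $g_f$ is defined on all of $\mathbb R$, and it vanishes at $0$ and $1$. We remove these two zeros by setting
$$G_f(\alpha)=\frac{g_f(\alpha)}{\alpha(\alpha-1)},\qquad G_f^\sym=G_f+G_{1-f},$$
extended by continuity. At orders $1$ and $0$, the function $G_f$ compares $\E[T_pf\log T_pf]$ and $-\E\log T_pf$ with their dictator values. Throughout, $\rho=1-2p$ and logarithms are natural.

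\section{Main Results}
The set of orders at which dictators are optimal is
$$\cD(p)=\{\alpha\in\mathbb R:\ G_f(\alpha)\le0\text{ for every $n$ and every balanced }f\},$$
and $\cD^\sym(p)\supseteq\cD(p)$ is defined in the same way from $G_f^\sym$. We will see that these are compact intervals $[\alpha_-(p),\alpha_+(p)]$ and $[\alpha^\sym_-(p),\alpha^\sym_+(p)]$. The theorems of \cite{bo} say that each of them contains $1$ if and only if it contains $[1,2]$.

Let $f_3$ be the indicator of $x_1+x_2+x_3>0$. A \emph{three-bit majority} is any function obtained from $f_3$ by permuting and negating inputs. The function $G_{f_3}$, which is explicit (see Section~\ref{sec:example}), has exactly two zeros $m_-(p)<2<m_+(p)$. Put
$$\varphi=\frac{1+\sqrt5}2,\qquad\tau=2\arccosh\varphi=2.1225\ldots$$

\begin{thm}[high noise]\label{thm:high}
There are absolute constants $\rho_0,c_0>0$ such that, whenever $0<\rho<\rho_0$,
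$$\cD(p)=\cD^\sym(p)=[m_-(p),m_+(p)].$$
For such $\rho$ and every $n\ge3$, the balanced maximizers of $G_f(\alpha)$, and those of $G_f^\sym(\alpha)$, are exactly
\begin{itemize}
\item the dictators, if $m_-(p)<\alpha<m_+(p)$;
\item the dictators and the three-bit majorities, if $\alpha=m_\pm(p)$;
\item the three-bit majorities, if $\alpha$ is outside $\cD(p)$ and within $c_0/\rho$ of it.
\end{itemize}
Moreover, $\rho\,m_\pm(p)\to\pm\tau$ as $\rho\to0$.
\end{thm}

\begin{thm}[low noise]\label{thm:low}
As $p\to0$, both $\alpha_+(p)$ and $\alpha_+^\sym(p)$ are equal to
$$(1+o(1))\sqrt{\frac{8\log(1/p)}{\pi p}}\;.$$
\end{thm}

\begin{cor}\label{cor:all}
For all $0<p<\frac12$, both $\alpha_+(p)$ and $\alpha_+^\sym(p)$ are within absolute constant factors of $\rho^{-1}\sqrt{\log(1/p)/p}$.
\end{cor}

The results compare with \eqref{eq:known} as follows.
\begin{center}
\begin{tabular}{l|c|c}
&lower endpoint&upper endpoint\\\hline
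all $p$ simultaneously \cite{kyhalf,kyhigh}&$1/2$&$9.8613\ldots$\\
$p$ near $1/2$&$m_-(p)\sim-\tau/\rho$&$m_+(p)\sim\tau/\rho$\\
$p\to0$&$1/2-o(1)$&$\sim\sqrt{8\log(1/p)/(\pi p)}$
\end{tabular}
\end{center}
The bottom left entry is an easy consequence of \cite{kyhalf}, explained in Section~\ref{sec:example}. The two theorems use neither \eqref{eq:known} nor the Courtade-Kumar inequality, and need no computer verification. We do not evaluate $\rho_0$, and we do not determine the exact endpoints at intermediate noise.

For an integer $k\ge2$, the quantity $N_k^\sym(f)$ is the probability that $k$ players agree when each applies $f$ to an independent noisy copy of $X$ \cite{mo}. So the largest number of players for which a dictator is the best balanced rule is $\lfloor m_+(p)\rfloor$ when $\rho<\rho_0$, and is given asymptotically by Theorem~\ref{thm:low} when $p\to0$.

\section{Proof of Theorems \ref{thm:high} and \ref{thm:low}}
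We first check that the sets of orders are intervals and give the easy direction, in which a majority beats the dictators. Sections~\ref{sec:level} and~\ref{sec:high} prove the other direction at high noise, and Sections~\ref{sec:edges} and~\ref{sec:low} prove it at low noise.

We write $\hat h(S)=\E[h(X)\prod_{i\in S}X_i]$. The operator $P_r$ multiplies $\hat h(S)$ by $r^{|S|}$, so $T_p=P_\rho$. The standard inequalities that we use are stated in the appendix.

\subsection{The orders form an interval}
The following is the zero-counting argument of \cite{bo}, applied on the whole line. For positive orders the statement is also in \cite[Corollary 4.4]{kyhigh}.

\begin{lem}\label{lem:interval}
Let $f$ be balanced and not a dictator, and let $G$ be $G_f$ or $G_f^\sym$. Then $G(2)<0$, and $G$ has at most two real zeros counted with multiplicity. If $G(\alpha_1)\le0$ and $G(\alpha_2)\le0$, then $G<0$ on $(\alpha_1,\alpha_2)$.
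\end{lem}
\begin{proof}
The first claim follows from Parseval's identity \cite[Lemma 2]{bo}. Now $\alpha(\alpha-1)G(\alpha)$ is a nonzero finite sum $\sum_zc_zz^\alpha$ in which only $c_p$ and $c_{1-p}$ can be negative. By Laguerre's rule \cite[Lemma 1]{bo}, its number of zeros is at most the number of sign changes of the coefficients, ordered by $z$. This is at most four, so $G$ has at most two zeros.

Suppose that $G\ge0$ somewhere in $(\alpha_1,\alpha_2)$. Then $G$ has two zeros in $[\alpha_1,\alpha_2]$, counted with multiplicity. There are therefore four sign changes, the first and last coefficients are positive, and $G>0$ near $\pm\infty$. It follows that $\{G\le0\}$ is either a single point or an interval in whose interior $G<0$. Both contradict the supposition.
\end{proof}

Intersecting over $f$, we see that $\cD(p)$ and $\cD^\sym(p)$ are closed intervals containing $2$.

\subsection{Orders at which a majority wins}\label{sec:easy}
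A majority on an odd number of bits satisfies $1-f(x)=f(-x)$, so $G_f^\sym=2G_f$. For three bits,
\begin{equation}\label{eq:maj3}
2T_pf_3-1=\tfrac12\rho(x_1+x_2+x_3)-\tfrac12\rho^3x_1x_2x_3 .
\end{equation}
The extreme values $\pm(3\rho-\rho^3)/2$ lie outside $[-\rho,\rho]$, so $G_{f_3}>0$ near $\pm\infty$. By Lemma~\ref{lem:interval} it has exactly two zeros $m_-(p)<2<m_+(p)$, and for every $p$,
\begin{equation}\label{eq:incl}
\cD(p)\subseteq\cD^\sym(p)\subseteq[m_-(p),m_+(p)].
\end{equation}

At low noise we fix $\kappa>0$ and set
\begin{equation}\label{eq:scale}
L=\log(1/p),\qquad\alpha=\kappa\sqrt{L/p},\qquad U=\log\alpha\sim L/2,\qquad\kappa_*=\sqrt{8/\pi}.
\end{equation}
Note that $\alpha p=\kappa\sqrt{pL}\to0$. For any Boolean $f$ define the normalized loss
$$\Lambda(f)=\frac2{\alpha p}\big(\E f-N_\alpha(f)\big).$$
For a dictator, $\Lambda(f_0)=(1-(1-p)^\alpha-p^\alpha)/(\alpha p)$ is at most $1$ and tends to $1$.

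Let $f$ be majority on $n$ bits, and let $n\to\infty$ through odd values with $p$ fixed. By the central limit theorem, $T_pf$ converges in law to $\Phi(V)$, where $\Phi$ is the standard normal distribution function and $V$ is a centered Gaussian of variance $\rho^2/(1-\rho^2)$. The density of $V$ is at most $\rho^{-1}\sqrt{2p/\pi}$. Hence
$$\frac12-\E\,\Phi(V)^\alpha\le\frac1\rho\sqrt{\frac{2p}\pi}\int_0^\infty\min\{1,\alpha e^{-y^2/2}\}\,dy=(1+o(1))\sqrt{\frac{2pL}\pi},$$
since the integral is $\sqrt{2U}+o(1)$. Thus $\lim_n\Lambda(f)\le\kappa_*/\kappa+o(1)$. If $\kappa>\kappa_*$ and $p$ is small, then $\alpha\notin\cD^\sym(p)$. This is the upper bound in Theorem~\ref{thm:low}.

\subsection{An inequality for the first Fourier level}\label{sec:level}
In this subsection $F:\{-1,1\}^n\to\{-1,1\}$ is arbitrary and $a_i=|\hat F(\{i\})|$. When $\alpha=t/\rho$ and $\rho\to0$, our problem will become that of maximizing $\prod_i\cosh(ta_i)$. This product is $\cosh t$ for a dictator and $\cosh^3(t/2)$ for a three-bit majority. The difference
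\begin{equation}\label{eq:Q}
Q(t)=\cosh^3(t/2)-\cosh t=(c-1)(c^2-c-1),\qquad c=\cosh(t/2),
\end{equation}
changes sign exactly at $t=\pm\tau$. We must show that nothing else does better at $t=\tau$. There is little room, since majorities on many bits come within one percent.

Define
$$W(w)=\int_0^{\pi/2}(\cos\vartheta)^{1/w}\,d\vartheta\quad(w>0),\qquad W(0)=0.$$

\begin{lem}\label{lem:path}
If $w_1>0$, $w_2,\ldots,w_n\ge0$ and $\sum_iw_i\le1$, then
\begin{equation}\label{eq:path}
\sum_ia_iW(w_i)+\tfrac25\big(a_1-\tfrac12\big)_+(1-w_1)\,w_1W'(w_1)\le1 .
\end{equation}
\end{lem}

Without its last term, \eqref{eq:path} is a linear form of the inequality $\sum_ib^{-1}(a_i)\le1$, where $b(w)=w/W(w)$. That inequality is due to Ky and Dang \cite[Section 2.1]{kd}, who also report a sharper bound for $\max_ia_i\ge\frac12$ obtained by an interval argument. We give a direct proof of the version we need, by integrating the Margulis-Russo formula along a path.

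\begin{proof}
We first show that a sum $Z=\sum_j\theta_jz_j$ of independent uniform signs, with variance $\sigma^2$, satisfies
\begin{equation}\label{eq:trunc}
\E\min\{Z^2,\tfrac25\sigma^2\}\ge\tfrac15\sigma^2 .
\end{equation}
Scale so that $\sigma^2=\frac52$. If some $|\theta_j|\ge1$, then $\PP(|Z|\ge1)\ge\frac12$ and we are done. Otherwise use
$$\min\{y^2,1\}\ge1-\tfrac19(1+2\cos y)^2=\tfrac49(1-\cos y)+\tfrac29(1-\cos2y).$$
We have $|\cos y|\le e^{-y^2/2}$ for $|y|\le\pi/2$. Since $|\cos2|<e^{-4/5}$, we also have $|\cos y|\le e^{-y^2/5}$ for $|y|\le2$. Therefore $\E\min\{Z^2,1\}\ge\frac23-\frac49e^{-5/4}-\frac29e^{-2}>\frac12$, which proves \eqref{eq:trunc}. In particular, for an event $E$ of probability $a$,
\begin{equation}\label{eq:cosh}
\E[1_E\cosh Z]\ge a+\tfrac12\E[1_EZ^2]\ge a+\tfrac15\sigma^2\big(a-\tfrac12\big)_+ .
\end{equation}

We turn to \eqref{eq:path}. Adding an unused coordinate and negating inputs, we may assume that $\sum_iw_i=1$ and $a_i=\hat F(\{i\})$. The left side is then a maximum of two expressions $\mathrm{const}+\E[F(X)\sum_ic_iX_i]$ with $c_i\ge0$. Each is maximized by $\operatorname{sign}\sum_ic_i'x_i$, where $c'$ is a small generic positive perturbation of $c$. So we may assume that $F$ is odd and increasing.

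Extend $F$ multilinearly to $[-1,1]^n$. On the cube, $\partial_iF$ is the indicator of an event $E_i$ that has probability $a_i$ and is invariant under $z\mapsto-z$. At the point $x_j=\tanh\theta_j$ we therefore have
$$\partial_iF(x)=\E\Big[1_{E_i}\prod_{j\ne i}(1+x_jz_j)\Big]=\E[1_{E_i}\cosh Z_i]\prod_{j\ne i}\sech\theta_j,\qquad Z_i=\sum_{j\ne i}\theta_jz_j .$$
Follow the path $x_j=\sin\vartheta_j\ge0$ defined by $\cos\vartheta_j=\sech\theta_j=e^{-w_jv}$ for $0\le v<\infty$. Since $F(0)=0$ and $F\le1$,
$$1\ge\sum_i\int_{v=0}^{\infty}\E[1_{E_i}\cosh Z_i]\,e^{-v}\,d\vartheta_i(v).$$
For $i\ge2$ use $\cosh Z_i\ge1$. For $i=1$ use \eqref{eq:cosh}, where $\sigma^2\ge2\sum_{j\ge2}\log\cosh\theta_j=2(1-w_1)v$. The identities $\int e^{-v}d\vartheta_i=W(w_i)$ and $\int ve^{-v}d\vartheta_1=w_1W'(w_1)$ give \eqref{eq:path}.
\end{proof}

Let $\psi(a)=\log\cosh(\tau a)$ for $a\ge0$. We need the values
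$$C:=\psi(1)=3\psi(\tfrac12)=3\log\varphi=1.4436\ldots,\qquad\psi(\tfrac34)=0.9393\ldots$$
In particular $\psi(\frac34)<\frac23C$ and $\psi(\frac34)<C-\frac12$. The next lemma is one-variable calculus and is proved in the appendix.

\begin{lem}\label{lem:calc}
Let $r(w)=\psi^{-1}(Cw)W(w)/w$. For $0<w\le\frac13$ we have $r(w)\ge1+\frac1{500}(\frac13-w)$. For $\frac13\le w\le\frac23$ we have $r(w)\ge1-\frac1{27}(w-\frac13)$ and $wW'(w)\ge\frac13W(w)$.
\end{lem}

Let $\mathcal M$ be the family of $\pm1$-valued dictators and three-bit majorities.

\begin{lem}\label{lem:limit}
Every $F$ satisfies $\sum_i\psi(a_i)\le C$. For each $\epsilon>0$ there is $\gamma>0$, independent of $n$, such that $\sum_i\psi(a_i)>C-\gamma$ implies $\PP(F\ne M)\le\epsilon$ for some $M\in\mathcal M$.
\end{lem}
\begin{proof}
We may assume that $a_i=\hat F(\{i\})$ is nonincreasing in $i$ and that $a_1>0$. Since $a_1+a_2\le\E|X_1+X_2|=1$, we have $a_i\le\frac12$ for $i\ge2$.

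\emph{Case 1: $a_1\ge\frac34$.} Put $c=1-a_1=2\PP(F\ne X_1)\le\frac14$. The average $\bar F$ of $F$ over $x_1$ takes values in $\{-1,0,1\}$ and is nonzero with probability at most $c$. By H\"older's inequality and the fourth moment bound for sums of signs,
$$\sum_{i\ge2}a_i^2=\E\Big[\bar F\sum_{i\ge2}a_iX_i\Big]\le c^{3/4}3^{1/4}\Big(\sum_{i\ge2}a_i^2\Big)^{1/2}.$$
Hence $\sum_{i\ge2}\psi(a_i)\le\frac12\tau^2\sqrt3\,c^{3/2}\le1.96c$. Convexity of $\psi$ on $[\frac34,1]$ gives $\psi(a_1)\le C-2c$. So $\sum_i\psi(a_i)\le C-0.04c$, which gives both claims.

\emph{Case 2: $a_1<\frac34$.} Put $w_i=\psi(a_i)/C$, so that $a_iW(w_i)=w_ir(w_i)$ when $a_i>0$. Suppose first that $\sum_iw_i\le1$. We claim that
\begin{equation}\label{eq:stable}
\sum_iw_i\Big(1+\tfrac1{500}\big|w_i-\tfrac13\big|\Big)\le1 .
\end{equation}
If $a_i\le\frac12$, Lemma~\ref{lem:calc} bounds the $i$th summand by $a_iW(w_i)$. If $a_1>\frac12$, put $u=w_1-\frac13$. Convexity and $\psi(\frac34)<\frac23C$ give $0<u\le\frac43(a_1-\frac12)$, so $u\le\frac13$ and $a_1u\le a_1-\frac12$. By Lemma~\ref{lem:calc}, the two terms of \eqref{eq:path} involving $a_1$ add up to at least
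$$a_1W(w_1)\Big(1+\frac{2u}{45}\Big)\ge w_1\Big(1-\frac u{27}\Big)\Big(1+\frac{2u}{45}\Big)\ge w_1\Big(1+\frac u{500}\Big).$$
Thus \eqref{eq:stable} follows from \eqref{eq:path}.

If $\sum_iw_i>1$, replace $a$ by $\lambda a$, with $\lambda<1$ chosen to make the new weights sum to $1$. Inequality \eqref{eq:path} remains true when $a$ decreases, so the new weights satisfy \eqref{eq:stable}. This forces $\lambda a=(\frac12,\frac12,\frac12,0,\ldots,0)$, contradicting $a_1+a_2\le1$. Hence $\sum_iw_i\le1$ and \eqref{eq:stable} always hold in Case 2.

Finally, take any sequence of functions in Case 2 with $\sum_iw_i\to1$. By \eqref{eq:stable}, the weights outside $[0.3,0.4]$ have total tending to $0$. Eventually exactly three weights lie in this interval, and by \eqref{eq:stable} they tend to $\frac13$. So $a_1,a_2,a_3\to\frac12$. For $M=\operatorname{sign}(x_1+x_2+x_3)$ we get
$$2\PP(F\ne M)\le\E[(M-F)(X_1+X_2+X_3)]=\tfrac32-a_1-a_2-a_3\to0 .$$
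This proves the second claim.
\end{proof}

\subsection{Optimality at high noise}\label{sec:high}
Let $\alpha=t/\rho$ with $2\le|t|\le3$, and let $F=2f-1$ with $f$ balanced. Since $\alpha(\alpha-1)>0$, maximizing $G_f(\alpha)$ is the same as maximizing
$$\mathcal Z(F)=\E(1+P_\rho F)^\alpha=2^\alpha N_\alpha(f).$$
In this subsection $\rho$ is small, $K$ denotes absolute constants, and all estimates are uniform in $t$, $n$ and $f$.

We need two consequences of hypercontractivity. First, its forward and reverse forms, applied to $f$, show that for $s\notin[0,1]$ with $|s|\le7/\rho$,
\begin{equation}\label{eq:mom}
\E(1+P_\rho F)^s\le2^{\rho^2s(s-1)/(1+\rho^2(s-1))}\le K .
\end{equation}
Second, if $\E h=0$ and $2\sqrt3\rho\le1$, then
\begin{equation}\label{eq:four}
\|P_\rho h\|_4\le\|P_{\sqrt3\rho}h\|_2\le2\sqrt3\rho\,\|P_{1/2}h\|_2\le2\sqrt3\rho\,\|h\|_{5/4}.
\end{equation}

Let $F_1$ be the degree-one part of $F$. Then $\|F_1\|_2\le1$ and $\|\rho^{-1}P_\rho F-F_1\|_2\le\rho$, so $\alpha\log(1+P_\rho F)-tF_1\to0$ in probability as $\rho\to0$. Both $(1+P_\rho F)^\alpha$ and $e^{tF_1}$ are bounded in $L^2$, by \eqref{eq:mom} and by $\E e^{2tF_1}\le e^{2t^2}$. Consequently
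\begin{equation}\label{eq:conv}
\mathcal Z(F)=\prod_i\cosh(ta_i)+o(1).
\end{equation}

The error in \eqref{eq:conv} is too large to handle functions close to $\mathcal M$, so we treat those separately. (For dictators at fixed order and noise, local optimality was proved by Yu \cite{yulocal}.) Let $M=\operatorname{sign}\Sigma$, where $\Sigma=x_1+\cdots+x_k$ and $k\in\{1,3\}$. Put $\delta=\PP(F\ne M)$, $h=F-M$ and $\xi=(1+P_\rho M)^{\alpha-1}$. Taylor's formula gives
$$\mathcal Z(F)-\mathcal Z(M)\le\alpha\E[h\,P_\rho\xi]+\alpha^2\E\Big[(P_\rho h)^2\big((1+P_\rho F)^{\alpha-2}+(1+P_\rho M)^{\alpha-2}\big)\Big].$$
By Cauchy-Schwarz, \eqref{eq:mom} and \eqref{eq:four}, the second term is at most $K\delta^{8/5}$.

The function $\xi$ depends on $k$ coordinates and equals $e^{ta\Sigma}+O(\rho)$, where $a=1$ if $k=1$ and $a=\frac12$ if $k=3$. Taking its degree-one part, we have pointwise
$$\alpha(P_\rho\xi-\E\xi)=t\sinh(ta)\cosh^{k-1}(ta)\,\Sigma+O(\rho).$$
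The coefficient of $\Sigma$ exceeds $2$. Also $\E h=0$ and $h\Sigma\le-|h|$. So the first term is at most $-\delta$ for small $\rho$. There is therefore an absolute $\epsilon>0$ such that, for all small $\rho$ and all $M\in\mathcal M$,
\begin{equation}\label{eq:local}
0<\PP(F\ne M)\le\epsilon\quad\Longrightarrow\quad\mathcal Z(F)<\mathcal Z(M).
\end{equation}

Take $\gamma$ from Lemma~\ref{lem:limit} for this $\epsilon$. Put $c_0=\min\{\gamma/16,1/20\}$ and suppose that $\big||t|-\tau\big|\le2c_0$. On $[-3,3]$ the function $t\mapsto\sum_i\log\cosh(ta_i)-\log\cosh t$ is even and $4$-Lipschitz, because $\sum_ia_i^2\le1$. If $F$ is farther than $\epsilon$ from $\mathcal M$, this function is thus at most $-\gamma/2$ at our $t$. Then \eqref{eq:conv} shows that $F$ is strictly worse than a dictator for small $\rho$. Together with \eqref{eq:local}, this proves that for small $\rho$,
\begin{equation}\label{eq:window}
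\big||\alpha|\rho-\tau\big|\le2c_0\quad\Longrightarrow\quad\text{every balanced maximizer of $\mathcal Z$ belongs to }\mathcal M .
\end{equation}

By \eqref{eq:Q} and \eqref{eq:conv}, the two zeros of $G_{f_3}$ satisfy $\rho\,m_\pm(p)\to\pm\tau$. So for small $\rho$, statement \eqref{eq:window} covers every $\alpha$ within $c_0/\rho$ of $m_\pm(p)$. Dictators and three-bit majorities tie at $m_\pm(p)$, and the majorities are better outside $[m_-(p),m_+(p)]$. In particular $G_f(m_\pm(p))\le0$ for all balanced $f$, and Lemma~\ref{lem:interval} gives $G_f<0$ between these orders unless $f$ is a dictator. Both families are closed under $f\mapsto1-f$, so $G_f^\sym$ has the same maximizers. With \eqref{eq:incl}, this proves Theorem~\ref{thm:high}.

\subsection{Three kinds of edges at low noise}\label{sec:edges}
We return to the scaling \eqref{eq:scale}. From now on $o(1)$ refers to $p\to0$ with $\kappa$ fixed, uniformly in $n$ and $f$. Write $x^i$ for $x$ with coordinate $i$ negated, $\partial_ih(x)=x_i(h(x)-h(x^i))/2$ and $\nabla h=(\partial_ih)_i$. The Euclidean norm is denoted by $|\cdot|$.

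The loss of a large majority comes from a thin layer around its boundary, while the loss of a dictator comes from single edges. The next lemma splits the loss of any function into these two parts, with sharp constants.

\begin{lem}\label{lem:edges}
For small $p$ and every nonconstant Boolean $f$, not necessarily balanced, there are $h:\{-1,1\}^n\to[0,1]$ and vector fields $A,B,D$ with entries in $[-\frac12,\frac12]$ such that
$$\partial_ih(x)=A_i(x)+B_i(x)+B_i(x^i)+D_i(x),$$
\begin{equation}\label{eq:main}
\frac4\kappa\,\E|A|+2\sum_i\E|D_i|\le(1+o(1))\Lambda(f),
\end{equation}
and each of $\E|h-f|$, $\PP(A\ne0)$ and $\E|B|$ is at most $o(1)\Lambda(f)$.
\end{lem}
\begin{proof}
Put $q=1-T_pf$, $u=-\log q$ and $\Psi=1-q-(1-q)^\alpha$, so that $\E\Psi=\frac12\alpha p\,\Lambda(f)$. Let $\eta(y)=y\log y-y+1$. We begin with the pointwise bound
\begin{equation}\label{eq:entropy}
p\sum_i\eta\big(q(x^i)/q(x)\big)\le u(x),
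\end{equation}
whose proof follows the entropy proof of Chang's inequality \cite{imr}. Given $X=x$ and $f(Y)=0$, the pattern of flips has relative entropy $u(x)$ with respect to its original product law. Let $\pi_i$ be the conditional probability that coordinate $i$ is flipped. By superadditivity of relative entropy,
$$u(x)\ge\sum_i\Big(p\,\eta\Big(\frac{\pi_i}p\Big)+(1-p)\,\eta\Big(\frac{1-\pi_i}{1-p}\Big)\Big)\ge p\sum_i\eta\Big(\frac{\pi_i}p\Big).$$
The ratio
$$\frac{q(x^i)}{q(x)}=\pi_i\frac{1-p}p+(1-\pi_i)\frac p{1-p}=1+\frac{1-2p}{1-p}\Big(\frac{\pi_i}p-1\Big)$$
lies between $1$ and $\pi_i/p$. Since $\eta$ is convex with minimum at $1$, \eqref{eq:entropy} follows.

\emph{The function $h$.} Let $\epsilon=U^{-1/4}$. From $\Psi=(1-q)(1-(1-q)^{\alpha-1})$ we get $\Psi\ge q(1-q)$ and
\begin{align}
\Psi&=(1-o(1))(1-q)&&\text{if }u\le(1-\epsilon/2)U,\label{eq:psi1}\\
\Psi&=(1+o(1))(1-e^{-\alpha q})\ge\tfrac12\min\{1,\alpha q\}&&\text{if }u\ge\epsilon U/2.\label{eq:psi2}
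\end{align}
In particular $\Psi=1-o(1)$ on the layer $\cT=\{\epsilon U/2\le u\le(1-\epsilon/2)U\}$. Let $h$ be the truncation to $[0,1]$ of
$$\frac{\sqrt{u/U}-\sqrt\epsilon}{\sqrt{1-\epsilon}-\sqrt\epsilon}\;.$$
Considering the cases $h=0$, $0<h<1$ and $h=1$ in turn, we find $|h-T_pf|\le2\Psi$. Also
$$\E|T_pf-f|=2\sum_S(1-\rho^{|S|})\hat f(S)^2\le2\sum_S(1-\rho^{2|S|})\hat f(S)^2=2\E[q(1-q)]\le2\E\Psi .$$
So $\E|h-f|\le4\E\Psi=o(1)\Lambda(f)$.

Below we consider only edges on which $h$ is not constant. We write such an edge as $(x,x')$ with $d=u(x)-u(x')>0$, and say that it starts at $x$. Then $u(x)>\epsilon U$ and $u(x')<(1-\epsilon)U$. Call the edge \emph{short} if $d\le\sqrt U=\epsilon^2U$, and \emph{long} otherwise.

\emph{Short edges.} Let $A_i$ equal $\partial_ih$ at both ends of each short edge in direction $i$, and $0$ elsewhere. Both ends of a short edge lie in $\cT$, and $u(x)\le(1+2\epsilon)u(x')$. Since $d^2\le2d\sinh d-2\cosh d+2=\eta(e^d)+\eta(e^{-d})$, on such an edge we have
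$$(\partial_ih)^2\le\frac{(1+o(1))\,d^2}{16\,U\,u(x')}\le\frac{1+o(1)}{16\,U}\left(\frac{\eta(q(x')/q(x))}{u(x)}+\frac{\eta(q(x)/q(x'))}{u(x')}\right).$$
Each edge is counted at both ends in $\E|A|^2$, so \eqref{eq:entropy} gives $\E|A|^2\le(1+o(1))\PP(\cT)/(8pU)$. The field $A$ vanishes outside $\cT$, and $\PP(\cT)\le2\E\Psi=o(1)\Lambda(f)$. By Cauchy-Schwarz and $U\sim L/2$,
\begin{equation}\label{eq:short}
\frac4\kappa\,\E|A|\le(1+o(1))\frac{2\,\PP(\cT)}{\kappa\sqrt{pL}}\le(1+o(1))\frac2{\alpha p}\E[\Psi1_{\cT}].
\end{equation}

\emph{Long edges with $\Psi\ge\epsilon$ at some end.} Since $\eta(e^d)\ge e^d(d-1)$, inequality \eqref{eq:entropy} gives, for each $x$,
\begin{equation}\label{eq:long}
\sum_{x':\,(x,x')\text{ long}}q(x')\,\frac{d-1}{d+u(x')}\le\frac{q(x)}p .
\end{equation}
On a long edge the fraction is at least $1/U$ for small $p$, and $q(x')\ge e^{\sqrt U}\max\{q(x),1/\alpha\}$. By \eqref{eq:psi2}, at most $2Ue^{-\sqrt U}\Psi(x)/p$ long edges start at $x$.

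For each long edge having an end with $\Psi\ge\epsilon$, choose one such end. Let $B_i$ equal $\partial_ih$ at the chosen end, where $i$ is the direction of the edge, and set all other entries of $B$ to $0$. Then $\E|B|^2\le2Ue^{-\sqrt U}\E\Psi/p$ and $\PP(B\ne0)\le\E\Psi/\epsilon$. Hence
$$\E|B|\le\Big(\frac{2Ue^{-\sqrt U}}{\epsilon p}\Big)^{1/2}\,\frac{\kappa\sqrt{pL}}2\,\Lambda(f)=o(1)\Lambda(f).$$

\emph{Long edges with $\Psi<\epsilon$ at both ends.} Let $D_i$ equal $\partial_ih$ at both ends of each such edge in direction $i$, and $0$ elsewhere. For these edges, \eqref{eq:psi1} gives $q(x')=1-o(1)$, so the corresponding summands of \eqref{eq:long} are $1-o(1)$. Also \eqref{eq:psi2} gives $\alpha q(x)\le2\epsilon$, and then $\Psi(x)=(1+o(1))\alpha q(x)$. So at most $(1+o(1))\Psi(x)/(\alpha p)$ of these edges start at $x$, and none starts in $\cT$. As $|\partial_ih|\le\frac12$,
$$2\sum_i\E|D_i|\le(1+o(1))\frac2{\alpha p}\E[\Psi1_{\cT^c}].$$
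Adding this to \eqref{eq:short} proves \eqref{eq:main}.
\end{proof}

\subsection{Optimality at low noise}\label{sec:low}
Fix $\kappa<\kappa_*$ and write $H_s=P_{e^{-s}}$. We first bound $\E|h-H_sh|$ by the semigroup argument of Ledoux \cite{ledoux}. If $|\xi|\le1$, Bessel's inequality under the noise distribution centered at $x$ gives $|\nabla H_r\xi(x)|\le(e^{2r}-1)^{-1/2}\le(2r)^{-1/2}$. Because $\partial_iH_r\xi$ does not depend on $x_i$,
$$\E[\xi(h-H_sh)]=\int_0^s\E[\nabla H_r\xi\cdot\nabla h]\,dr=\int_0^s\E[\nabla H_r\xi\cdot(A+2B+D)]\,dr .$$
So Lemma~\ref{lem:edges} gives a constant $K=K(\kappa)$ such that, for small $p$ and all $s>0$,
\begin{equation}\label{eq:smooth}
\E|h-H_sh|\le K\sqrt s\,\Lambda(f).
\end{equation}

\begin{lem}\label{lem:near}
There is $\delta_0=\delta_0(\kappa)>0$ such that, for small $p$, every balanced $f$ with $0<\PP(f\ne f_0)\le\delta_0$ satisfies $N_\alpha(f)<N_\alpha(f_0)$.
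\end{lem}
\begin{proof}
Take $f_0=(1+x_1)/2$. Let $f_\pm$ be the restrictions of $f$ to $x_1=\pm1$, and let $z_\pm=T_pf_\pm$. By balance, $\delta:=\PP(f\ne f_0)=\E f_-=1-\E f_+$.

Fix $s$ with $K\sqrt s\le\frac1{20}$. By hypercontractivity,
$$\E|f_--H_sf_-|=2\big(\delta-\|H_{s/2}f_-\|_2^2\big)\ge2\big(\delta-\delta^{2/(1+e^{-s})}\big)\ge\delta$$
if $\delta_0$ is small enough. Lemma~\ref{lem:edges} and \eqref{eq:smooth}, applied to $f_-$, bound the left side by $(\frac1{20}+o(1))\Lambda(f_-)$. Hence $\Lambda(f_-)\ge10\delta$ for small $p$, that is, $\E z_-^\alpha\le\delta-5\alpha p\delta$.

On the two halves of the cube, $(T_pf)^\alpha$ satisfies
\begin{align*}
((1-p)z_++pz_-)^\alpha&\le(1-p)^\alpha z_++\alpha pz_-,\\
((1-p)z_-+pz_+)^\alpha&\le(z_-+p(1-z_-))^\alpha\le p^\alpha+z_-^\alpha+\alpha pz_- .
\end{align*}
The first line uses that $y^\alpha$ is $\alpha$-Lipschitz on $[0,1]$, and so does the second when $z_-\ge\frac12$. When $z_-<\frac12$, the second follows by comparing with the value at $z_-=0$, since $(\frac12+p)^{\alpha-1}\le p$ for small $p$. Taking expectations,
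$$2\big(N_\alpha(f)-N_\alpha(f_0)\big)\le\delta\big(1-(1-p)^\alpha\big)+2\alpha p\delta-5\alpha p\delta\le-2\alpha p\delta,$$
which is negative.
\end{proof}

\begin{lem}\label{lem:far}
If $f$ is balanced and $\Lambda(f)\le1$, then $f$ differs from some dictator with probability $o(1)$.
\end{lem}
\begin{proof}
Take $h,A,B,D$ from Lemma~\ref{lem:edges}, and fix small $s,\theta>0$. For small $p$ we have $\sum_i\E|D_i|\le1$, so the set $J=\{i:\E|D_i|\ge\theta\}$ has at most $1/\theta$ elements. Put $\mu=\E[H_sh\mid X_J]$. We use the identity $\partial_iH_sh=e^{-s}H_s\partial_ih$. The coordinates in $J$ satisfy
\begin{equation}\label{eq:inJ}
\sum_{i\in J}\E|\partial_i\mu|\le\sum_{i\in J}\E|\partial_ih|\le\sum_i\E|D_i|+\frac{\PP(A\ne0)+2\E|B|}\theta=\sum_i\E|D_i|+o(1).
\end{equation}

For the coordinates outside $J$, apply Bobkov's inequality with $X_J$ fixed and then average. With $\cI$ the Gaussian isoperimetric function, this gives
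$$\E\,\cI(\mu)\le\E\,\cI(H_sh)+\E\big|(H_s\partial_ih)_{i\notin J}\big| .$$
By \eqref{eq:smooth}, $\E|H_sh-f|\le K\sqrt s+o(1)$. Since $\cI$ is concave and $\cI(H_sh)=\cI(|H_sh-f|)$, the first term on the right is at most $\cI(K\sqrt s)+o(1)$.

We bound the second term field by field. By convexity, $A$ contributes at most $\E|A|$. Negating one coordinate changes the kernel of $H_s$ by a factor of at most $\coth(s/2)$, so $B$ contributes at most $(1+\coth(s/2))\E|B|=o(1)$. For $D$, hypercontractivity and $|D_i|\le1$ give
$$\sum_{i\notin J}\|H_sD_i\|_2^2\le\sum_{i\notin J}(\E|D_i|)^{1+\tanh s}\le\theta^{\tanh s}.$$
Altogether,
\begin{equation}\label{eq:outJ}
\E\,\cI(\mu)\le\E|A|+\cI(K\sqrt s)+\theta^{(\tanh s)/2}+o(1).
\end{equation}

The errors can be made arbitrarily small by choosing first $s$, then $\theta$, then $p$. We may thus let $s$ and $\theta$ tend to $0$ with $p$ in such a way that all of them are $o(1)$. Substituting \eqref{eq:inJ} and \eqref{eq:outJ} into \eqref{eq:main} yields
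$$\frac4\kappa\,\E\,\cI(\mu)+2\sum_i\E|\partial_i\mu|\le1+o(1).$$
Put $\tilde F=2\mu-1$ and $F=2f-1$. The bounded functions $\tilde F$ and $\E[F\mid X_J]$ differ by $o(1)$ in $L^1$, hence in $L^2$, and in particular $\E\tilde F=o(1)$. We have $2|\partial_i\mu|\ge(\partial_i\tilde F)^2$, and $\cI(\mu)\ge(1-\tilde F^2)/\sqrt{2\pi}$ by \eqref{eq:Iquad}. Let $\omega_k$ be the sum of the squared Fourier coefficients of $\tilde F$ of degree $k$. Then $\omega_0=o(1)$ and
$$\frac{\kappa_*}\kappa\Big(1-\sum_k\omega_k\Big)+\sum_kk\,\omega_k\le1+o(1).$$
Subtracting $1$ from both sides,
$$\Big(\frac{\kappa_*}\kappa-1\Big)\Big(1-\sum_k\omega_k\Big)+\sum_{k\ge2}(k-1)\omega_k\le o(1).$$
Both terms are nonnegative and $\kappa<\kappa_*$, so $\omega_1=1-o(1)$. The degree-one weight of $F$ is therefore $1-o(1)$ too, and the Friedgut-Kalai-Naor theorem finishes the proof.
\end{proof}

If a balanced $f$ has $N_\alpha(f)\ge N_\alpha(f_0)$, then $\Lambda(f)\le\Lambda(f_0)\le1$. For small $p$, Lemmas~\ref{lem:far} and~\ref{lem:near} force $f$ to be a dictator. So $\kappa\sqrt{L/p}\in\cD(p)$ for each $\kappa<\kappa_*$ and all small $p$. Together with Section~\ref{sec:easy}, this proves Theorem~\ref{thm:low}.

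Corollary~\ref{cor:all} follows from the two theorems when $p$ is near $0$ or $\frac12$. On the remaining compact range, use $2\le\alpha_+(p)\le\alpha_+^\sym(p)\le m_+(p)$. The function $m_+$ is locally bounded because the condition $G_{f_3}(\alpha)>0$ is open in $p$.

\section{An Example: the Majority Functions}\label{sec:example}
Barnes and \"Ozg\"ur illustrated their argument by plotting the curve of three-bit majority. Theorem~\ref{thm:high} shows that at high noise this one curve decides the problem in every dimension. By \eqref{eq:maj3} it is
$$2^\alpha g_{f_3}(\alpha)=\sum_\pm\left[\frac18\Big(1\pm\frac{3\rho-\rho^3}2\Big)^\alpha+\frac38\Big(1\pm\frac{\rho+\rho^3}2\Big)^\alpha-\frac12(1\pm\rho)^\alpha\right].$$
With $\alpha=t/\rho$, the right side extends smoothly to $\rho=0$ and equals $Q(t)-\frac12\rho\,tQ''(t)+O(\rho^2)$. The implicit function theorem then gives
$$\alpha_\pm(p)=\pm\frac\tau\rho+\frac{\tau Q''(\tau)}{2Q'(\tau)}+O(\rho)=\pm\frac{2.1225\ldots}{1-2p}+3.46\ldots+O(1-2p)\qquad(p\to\tfrac12).$$

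At low noise three bits are not enough. For fixed $s>0$ we have $g_{f_3}(s/p)\to\frac18(1-e^{-s})(1-3e^{-s})$ as $p\to0$, so $m_+(p)\sim(\log3)/p$. This is much larger than the endpoint in Theorem~\ref{thm:low}, so some restriction on $\rho$ in Theorem~\ref{thm:high} is necessary.

Large majorities also bound the lower endpoint. For fixed $0<\alpha<\frac12$ and $V$ as in Section~\ref{sec:easy}, we have $\E\,\Phi(V)^\alpha-\frac12=O(\sqrt p)$, because $\Phi^\alpha-\Phi$ is integrable. For a dictator, $N_\alpha(f_0)-\frac12\sim p^\alpha/2$. Hence $\alpha\notin\cD^\sym(p)$ for small $p$. Since $\frac12\in\cD(p)$ for all $p$ by \cite[Theorem 1.1]{kyhalf}, both lower endpoints tend to $\frac12$ as $p\to0$.

\section{Appendix}
\subsection{Standard inequalities}
\emph{Hypercontractivity} \cite[Chapters 9 and 10]{od}. For $0\le r\le1$ and $s\ge1$, we have $\|P_rh\|_s\le\|h\|_{1+r^2(s-1)}$. For $s<1$ and $h\ge0$ the inequality is reversed \cite{borell}. We use the reversed form only when $1+r^2(s-1)>0$.

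\emph{The Friedgut-Kalai-Naor theorem} \cite{fkn}. If $F$ is $\pm1$-valued and $\sum_i\hat F(\{i\})^2\ge1-\delta$, then $F$ differs from some $\pm x_i$ with probability $O(\delta)$, with an absolute implied constant.

\emph{Bobkov's inequality} \cite{bobkov}. Let $\cI=\Phi'\circ\Phi^{-1}$, with $\cI(0)=\cI(1)=0$. Every $h:\{-1,1\}^n\to[0,1]$ satisfies $\cI(\E h)\le\E\sqrt{\cI(h)^2+|\nabla h|^2}$.

The function $\cI$ is symmetric about $\frac12$ and satisfies $\cI''=-1/\cI$. It obeys the known bound
\begin{equation}\label{eq:Iquad}
\cI(y)\ge4y(1-y)/\sqrt{2\pi}.
\end{equation}
Indeed, on $[0,\frac12]$ the difference of the two sides is first concave and then convex, vanishes at $0$, and has a double zero at $\frac12$.

\subsection{Proof of Lemma \ref{lem:calc}}
With $N=1/w$, the beta integral gives $b(w)=w/W(w)=\Gamma(\frac N2)/(\sqrt\pi\,\Gamma(\frac{N+1}2))$. The integral formula for the digamma function and an integration by parts give
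$$\frac{wb'(w)}{b(w)}=N\int_0^\infty\frac{e^{-Ny}}{1+e^{-y}}\,dy=\frac12+w\beta(w),\qquad\beta(w)=\frac14\int_0^\infty e^{-y}\sech^2\frac{wy}2\,dy .$$
From $1-x^2\le\sech^2x\le1$ we get $\frac14-\frac{w^2}8\le\beta(w)\le\frac14$. In particular $wW'/W=\frac12-w\beta\ge\frac13$ for $w\le\frac23$.

Next, for $\ell>0$,
$$\tau\psi^{-1}(\ell)=\int_0^\ell\frac{dx}{\sqrt{1-e^{-2x}}}=\sqrt{2\ell}\,R(\ell),\qquad R(\ell)=\int_0^1k(\ell y^2)\,dy,\qquad k(x)=\sqrt{x+x\coth x}.$$
Differentiating $x\coth x=1+\sum_{j\ge1}2x^2/(x^2+\pi^2j^2)$ and using $1-2y\le(1+y)^{-2}\le1$, we obtain
$$1+\frac{2x}3-\frac{4x^3}{45}\le(k^2)'(x)\le1+\frac{2x}3 .$$
On $[0,1]$ it follows that $k^2\le1+x+x^2/3\le(1+\frac{26}{45}x)^2$ and $(k^2)'\ge1+\frac{26}{45}x$, so $k'\ge\frac12$. Then $k\ge1+x/2$, and so $k'\le(1+2x/3)/(2+x)\le\frac12+\frac x{12}$. Therefore
$$R(0)=1,\qquad\frac16\le R'(\ell)\le\frac16+\frac\ell{60}\qquad(0\le\ell\le1).$$

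Since $W(\frac13)=\frac23$, we have $r(\frac13)=1$. The formulas above give
$$(\log r)'(w)=C\,\frac{R'(Cw)}{R(Cw)}-\beta(w).$$
For $w\le\frac13$, put $\ell=Cw<\frac12$. Then $6R'/R\le(1+\ell/10)/(1+\ell/6)\le1-\ell/17$ and $\beta\ge\frac14-\frac w{24}$. Hence
$$(\log r)'(w)\le\frac C6-\frac14+\Big(\frac1{24}-\frac{C^2}{102}\Big)w\le-0.0093+0.0213\,w<-\frac1{500}.$$
Integrating from $w$ to $\frac13$ and using $r\ge1+\log r$ proves the first claim.

For $w=\frac13+u$ with $0\le u\le\frac13$, we have $Cw<1$ and $R(C/3)\le1+\frac C{18}+\frac{C^2}{1080}<1.0822<\frac34C$. Thus $R(Cw)/R(C/3)\ge1+\frac29u$, and
$$\log r(w)\ge\log\Big(1+\frac{2u}9\Big)-\frac u4\ge-\frac u{36}-\frac{2u^2}{81}\ge-\frac u{27}.$$
Using $r\ge1+\log r$ once more completes the proof.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{ck} T.~A. Courtade and G.~R. Kumar, ``Which Boolean functions maximize mutual information on noisy inputs?'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

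\bibitem{lm} J.~Li and M.~M\'edard, ``Boolean functions: noise stability, non-interactive correlation distillation, and mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{bo} L.~P. Barnes and A.~\"Ozg\"ur, ``The Courtade-Kumar most informative Boolean function conjecture and a symmetrized Li-M\'edard conjecture are equivalent,'' arXiv:2004.01277, 2020.

\bibitem{sam} A.~Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.

\bibitem{chen} Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair, and D.~P. Woodruff, ``A proof of the most informative Boolean function conjecture,'' arXiv:2609.24931, 2026.

\bibitem{kt} V.~K. Ky and T.~Tran, ``Dictators are most informative,'' arXiv:2609.24184, 2026.

\bibitem{mb} H.~Mahdavifar and A.~Beirami, ``The most informative bit and beyond: a proof of the Courtade-Kumar conjecture and multibit extensions,'' arXiv:2609.26444, 2026.

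\bibitem{openai} OpenAI, ``Hellinger contraction with arbitrary Boolean output bias,'' preprint, github.com/openai/math, 2026.

\bibitem{yu78} L.~Yu, ``Noise stability on the hypercube: order $7/8$,'' arXiv:2611.00868, 2026.

\bibitem{jmw} A.~Javanmard, V.~Mirrokni, and D.~P. Woodruff, ``A proof of the symmetric $q$-stability conjecture for Boolean functions on $[1/2,9]$,'' arXiv:2612.11578, 2026.

\bibitem{kyhalf} V.~K. Ky, ``A proof of the asymmetric half-order noise stability conjecture on the Boolean cube,'' arXiv:2612.22557, 2026.

\bibitem{kyhigh} V.~K. Ky, ``Higher-order noise stability on the Boolean cube,'' arXiv:2612.24787, 2026.

\bibitem{mo} E.~Mossel and R.~O'Donnell, ``Coin flipping from a cosmic source: on error correction of truly random bits,'' \emph{Random Structures \& Algorithms}, vol.~26, 2005.

\bibitem{kd} V.~K. Ky and A.~Dang, ``Thirty conjectures in Boolean function analysis,'' arXiv:2612.30196, 2026.

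\bibitem{yulocal} L.~Yu, ``Local optimality of dictator functions with applications to Courtade-Kumar and Li-M\'edard conjectures,'' arXiv:2410.10147, 2024.

\bibitem{imr} R.~Impagliazzo, C.~Moore, and A.~Russell, ``An entropic proof of Chang's inequality,'' \emph{SIAM J. Discrete Math.}, vol.~28, 2014.

\bibitem{ledoux} M.~Ledoux, ``Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space,'' \emph{Bull. Sci. Math.}, vol.~118, 1994.

\bibitem{od} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.

\bibitem{fkn} E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol.~29, 2002.

\bibitem{bobkov} S.~G. Bobkov, ``An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space,'' \emph{Ann. Probab.}, vol.~25, 1997.
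\end{thebibliography}

\end{document}
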